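\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Non-stationary Online Regression with a Bounded Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raj, Gaillard and Saad showed that aggregating restarted copies of Online Newton Step gives a cumulative error $\tilde O(n^{1/3}C_n^{2/3})$ in online linear regression, where $C_n$ bounds the total variation of the parameter. We give a short proof from first principles. Each expert carries a quadratic potential. The minimum of these potentials is bounded, hence Lipschitz, and can be telescoped directly along the moving parameter. The proof needs no piecewise constant approximation, no covering of intervals and no earlier regret bound. It also corrects the statement. For the original algorithm it gives the dimension factor $d^{2/3}$, and we show that this exponent cannot be lowered. Once the eigenvalues in the Newton step are capped, the same proof gives the announced factor $d^{1/3}$.
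\end{abstract}

\section{Introduction}

We study the sequential prediction of a linear signal whose parameter drifts. In round $t=1,\dots,n$, a forecaster sees $x_t\in\R^d$, outputs $\hat y_t$, and then sees $y_t=x_t^\top\theta_t+Z_t$. The noise variables are independent and $\sigma$-sub-Gaussian: $\E e^{zZ_t}\le e^{z^2\sigma^2/2}$ for all real $z$. The criterion is
\begin{equation}\label{eq:error}
R_n:=\sum_{t=1}^n\E\big[(\hat y_t-x_t^\top\theta_t)^2\big].
\end{equation}
Writing $\|\cdot\|$ for the Euclidean norm and $\Omega:=\{w\in\R^d:\|w\|\le B\}$, we assume
\begin{equation}\label{eq:model}
\|x_t\|\le X,\qquad \theta_t\in\Omega,\qquad \sum_{t=2}^n\|\theta_t-\theta_{t-1}\|_1\le C_n .
\end{equation}
The pair $(x_t,\theta_t)$ may depend on $Z_1,\dots,Z_{t-1}$. The symbol $\lesssim$ hides universal constants and powers of $\log n$.

The main theorem of Raj, Gaillard and Saad \cite[Theorem~2]{RGS} concerns the meta-algorithm Improved Following the Leading History (IFLH) \cite{ZYJZ}, run with Online Newton Step (ONS) \cite{HAK} as its subroutine. For a suitable tuning, the bound is printed as
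\begin{equation}\label{eq:printed}
R_n\lesssim d^{1/3}n^{1/3}C_n^{2/3}\,(X^2\sigma^2B+X^2B^2)^{1/3}.
\end{equation}

\paragraph{Related Works}
The rate $n^{1/3}C_n^{2/3}$ was obtained for scalar time series by Baby and Wang \cite{BW19}. After \cite{RGS}, it was extended to dynamic regret with exp-concave losses, through KKT conditions \cite{BW21}, mixability \cite{ZZS}, and reductions to switching or interval regret \cite{WYY,WZZ}. These reductions give the factor $d^{2/3}$. The closest work to ours is that of Li et al.\ \cite{Li}, who attain $d^{1/3}$ with a different algorithm.

Two devices used below appear in \cite{Li}: flooring the covariance of an expert, which amounts to our eigenvalue cap, and measuring movement through the square root of a potential. The one-round inequalities for ONS and for the weights are those of \cite{HAK} and \cite{HS}. The doubling of the experts' lifetimes underlies the covering argument of \cite{ZYJZ}. Keeping a potential bounded by injecting fresh weight is the principle behind the analysis of fixed share \cite{CGLS,ZZS}. We reprove everything that we use from these works.

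\paragraph{Contributions}
We replace the analysis of restarts by a single potential: the minimum, over the active experts, of their usual potentials plus a credit depending on their lifetimes. With $Y$ of order $XB+\sigma\sqrt{\log n}$, one argument yields
\begin{equation}\label{eq:summary}
R_n\lesssim dY^2+n^{1/3}C_n^{2/3}X^{2/3}Y^{4/3}\times
\begin{cases}
d^{2/3}&\text{for IFLH with plain ONS,}\\
d^{1/3}&\text{for IFLH with capped ONS,}
\end{cases}
\end{equation}
and the same bounds with high probability (Theorem~\ref{thm:main}).

We do not prove \eqref{eq:printed} literally, because it is false (Proposition~\ref{prop:lower}). No forecaster achieves its dependence on $X$, $B$ and $\sigma$, an additive term is missing, and plain ONS does not achieve $d^{1/3}$. The slip is in the last step of \cite{RGS}. The argument there gives $R_n\lesssim m\,dY^2+nX^2C_n^2/m^2$ for integers $m\ge1$, and optimizing over $m$ gives the first line of \eqref{eq:summary}. Thus the first line is the corrected theorem for the original algorithm, and the second line is the announced rate in $n$, $C_n$ and $d$. We do not treat the kernel extension in \cite{RGS}.

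\section{Warm-up: Tracking with a Bounded Potential}

We first recall what the earlier proofs require, and then isolate the observation that shortens them.

\subsection{Earlier Proofs \cite{RGS,Li}}

The proof in \cite{RGS} cuts time into intervals of small variation and builds a piecewise constant comparator. It bounds the approximation error of this comparator, applies a bias--variance decomposition, and quotes the adaptive regret theorem of \cite{ZYJZ}. That theorem rests in turn on the regret bound of ONS, a regret bound for the weights, and a covering of each interval by lifetimes of experts.

The proof of the factor $d^{1/3}$ in \cite{Li} also cuts time according to variation. It further uses a surrogate loss, Gaussian smoothing of the comparator, and a grid of scales. Since the potential of a single expert has no small uniform bound, it stops when the regret becomes very negative, restarts recursively, and cancels the cost of these restarts against the negative regret.

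We keep the two elementary one-round inequalities that lie beneath both proofs. None of the constructions just listed is needed.

\subsection{Telescoping along a Moving Parameter}

\begin{lemma}\label{lem:telescope}
For $a\le t\le b$, let $f_t:\Omega\to\R$ and $\hat\theta_t\in\Omega$. Let $\Phi_a,\dots,\Phi_{b+1}:\Omega\to[0,H]$. Suppose that, for $a\le t\le b$, the function $\sqrt{\Phi_t}$ is $\lambda$-Lipschitz and
\begin{equation}\label{eq:descent}
f_t(\hat\theta_t)-f_t(u)\le\Phi_t(u)-\Phi_{t+1}(u)\qquad\text{for all }u\in\Omega .
\end{equation}
Then, for all $\theta_a,\dots,\theta_b\in\Omega$,
\[
\sum_{t=a}^b\big(f_t(\hat\theta_t)-f_t(\theta_t)\big)\le H+2\lambda\sqrt H\sum_{t=a+1}^b\|\theta_t-\theta_{t-1}\| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:descent}, the left side is at most $\Phi_a(\theta_a)+\sum_{t=a+1}^b\big(\Phi_t(\theta_t)-\Phi_t(\theta_{t-1})\big)$. Factored as a difference of squares, each summand is at most $2\sqrt H\cdot\lambda\|\theta_t-\theta_{t-1}\|$.
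\end{proof}

To see how the lemma is used, take $d=1$ and ignore logarithms. An expert of age at most $L$ has a parabola of curvature $O(L)$ as its potential, so $\lambda=O(\sqrt L)$. The parabola may be very high far from its vertex, but the potential of a newborn expert is $O(1)$ on all of $\Omega$. Taking the minimum over the experts preserves $\lambda$ and gives $H=O(1)$. Blocks of equal length $L$ then cost $n/L+C_n\sqrt L$ in total, which is of order $n^{1/3}C_n^{2/3}$ for the best $L$.

\section{Non-Stationary Online Linear Regression}

Algorithm~\ref{alg} has two parameters $Y,\rho>0$. We absorb the learning rate $\eta:=1/(2Y^2)$ into the loss and write
\[
f_t(w):=\eta\,(x_t^\top w-y_t)^2,\qquad \|v\|_A^2:=v^\top Av .
\]
Expert $s$ is born in round $s$. Its lifetime $\ell_s$ is the largest power of two dividing $s$, and the experts active in round $t$ form the set $S_t:=\{s:s\le t<s+\ell_s\}$. The plain variant is IFLH with ONS, as in \cite{RGS}. The capped variant differs only in step~5. Its cap grows with the age of the expert, which makes a grid of scales unnecessary.

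\begin{algorithm}[ht]
\caption{IFLH with plain or capped ONS}\label{alg}
For $t=1,2,\dots$:
\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item Create expert $t$, with $w_t^t=0$ and $A_t^t=\rho I$.
\item If $S_t=\{t\}$, set $p_t(t)=1$. Otherwise set $p_t(t)=1/t$, and divide the mass $1-1/t$ among the other $s\in S_t$ in proportion to $p_{t-1}(s)\exp(-f_{t-1}(w_{t-1}^s))$.
\item Predict $\hat y_t=x_t^\top\hat\theta_t$, where $\hat\theta_t=\sum_{s\in S_t}p_t(s)w_t^s$, and observe $y_t$.
\item For each $s\in S_t$, let $g=\nabla f_t(w_t^s)$, $M=A_t^s+gg^\top$ and
\[
w_{t+1}^s=\argmin_{w\in\Omega}\big\|w-(w_t^s-M^{-1}g)\big\|_M .
\]
\item \emph{Plain:} $A_{t+1}^s=M$.\\
\emph{Capped:} $A_{t+1}^s$ is $M$ with every eigenvalue above $(t-s+2)\rho$ lowered to that value.
\end{enumerate}
\end{algorithm}

Set $\kappa=1$ for the plain variant and $\kappa=d$ for the capped one. The next two lemmas are deterministic. They assume $\|x_t\|\le X$ and
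\begin{equation}\label{eq:bounded}
|x_t^\top w-y_t|\le Y\quad(t\le n,\ w\in\Omega),\qquad \frac{X^2}{\kappa Y^2}\le\rho\le\frac1{4B^2}.
\end{equation}

\paragraph{Potential of an expert}
Let $N:=n+1$, $K:=(d+2)\log N$ and $H:=K\log_2(2N)$, so that $H\lesssim d$. For the analysis only, an expert $s\in S_t\setminus S_{t+1}$ is given the final weight $p_{t+1}(s):=\frac t{t+1}\,p_t(s)\,e^{f_t(\hat\theta_t)-f_t(w_t^s)}$. For $s\le t\le\min\{s+\ell_s,N\}$, write $j=t-s+1$ for the age of expert $s$ and define
\begin{equation}\label{eq:potential}
\phi_t^s(u):=\frac12\|u-w_t^s\|_{A_t^s}^2
+\frac12\log\frac{(\rho N^2)^d}{\det(jA_t^s)}
+\log\frac N{t\,p_t(s)}
+K\log_2\frac N{\ell_s}.
\end{equation}
The first two terms account for ONS and the third for the weights. The fourth is a credit with which an expiring expert pays for its successor.

\begin{lemma}[One round]\label{lem:round}
We have $A_t^s\preceq j\rho I$, and the four terms of \eqref{eq:potential} are nonnegative. For $t\le n$, $s\in S_t$ and $u\in\Omega$,
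\[
f_t(\hat\theta_t)-f_t(u)\le\phi_t^s(u)-\phi_{t+1}^s(u).
\]
\end{lemma}

Applying Lemma~\ref{lem:telescope} to the minimum of these potentials gives a regret bound.

\begin{lemma}[Dynamic regret]\label{lem:regret}
For all $\theta_1,\dots,\theta_n\in\Omega$, with $P:=\sum_{t=2}^n\|\theta_t-\theta_{t-1}\|$,
\[
\sum_{t=1}^n\big(f_t(\hat\theta_t)-f_t(\theta_t)\big)\le H+3\,(H^2\rho\,nP^2)^{1/3}.
\]
\end{lemma}

A standard exponential moment bound turns this into the main result. All three proofs are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
Let $n,d\ge1$, $\sigma,X,B>0$ and $\delta\in(0,1]$, and assume \eqref{eq:model}. Run either variant of Algorithm~\ref{alg} with $Y=2XB+\sigma\sqrt{2\log(4n/\delta)}$ and $\rho=X^2/(\kappa Y^2)$. With probability at least $1-\delta$,
\[
\sum_{t=1}^n(\hat y_t-x_t^\top\theta_t)^2\le4(H+1)Y^2+12\Big(\frac{H^2}{\kappa}\Big)^{1/3}n^{1/3}C_n^{2/3}X^{2/3}Y^{4/3}.
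\]
For $\delta=1/n$, the error $R_n$ is at most the right side plus $Y^2$. In particular, \eqref{eq:summary} holds.
\end{theorem}

\paragraph{Discussion:}
As in the proof of \cite{RGS}, the tuning uses $X$, $B$, $\sigma$ and $n$, but not $C_n$. Both variants keep at most $1+\log_2n$ experts, one for each lifetime. The cap costs one eigendecomposition per expert and round. Only the Euclidean variation $P\le C_n$ enters the proof, and Lemma~\ref{lem:regret} holds for arbitrary bounded outputs.

\paragraph{On Lower Bounds:}
The following statement explains the differences between \eqref{eq:printed} and \eqref{eq:summary}. It is proved in Appendix~\ref{app:lower} and plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item Let $d=1$. For every forecaster, the worst-case value of $R_n$ is at least $X^2B^2$ whatever $C_n$ is, and at least $nX^2B^2$ when $C_n=2nB$.
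\item Let $X=B=1$ and $\sigma=1/2$. Run the plain variant with any learning rate in step~2, and with step~4 applied to the loss $\gamma(x_t^\top w-y_t)^2$, where $0<2\gamma\le\rho\le1$ and $1/\gamma\lesssim1$. For every $\alpha\in[0,2/3)$, the bound $R_n\lesssim d+d^\alpha n^{1/3}C_n^{2/3}$ fails.
\end{enumerate}
\end{proposition}

Part (a) shows that an additive term is needed. It also refutes the prefactor in \eqref{eq:printed}: for $X=\sigma=1$, $C_n=2nB$ and $B\to\infty$, that bound is of order $nB^{4/3}$, whereas $R_n\ge nB^2$. Part (b) includes the tuning of Theorem~\ref{thm:main} with $\delta=1/n$, for which $2\gamma=\rho=1/Y^2$. Its example has independent noise and a Euclidean bound on $\theta_t$, as in Section~3.1 of \cite{RGS}, where their theorem is stated. We make no such claim under the narrower assumptions of their introduction (identically distributed noise and $\|\theta_t\|_1\le B$). Theorem~\ref{thm:main} covers both settings.

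\appendix

\section{Non-Stationary Online Linear Regression}\label{app:upper}

\subsection{One round: proof of Lemma~\ref{lem:round}}

Fix $s\in S_t$, and write $w,A,w^+,A^+$ for $w_t^s,A_t^s,w_{t+1}^s,A_{t+1}^s$. By \eqref{eq:bounded}, the gradient $g=(x_t^\top w-y_t)x_t/Y^2$ satisfies $gg^\top\preceq2\eta\,x_tx_t^\top$ and $\|g\|^2\le\kappa\rho$.

\emph{The matrices.} In both variants the matrices are positive definite and, by induction on the age $j$,
\begin{equation}\label{eq:cap}
A^+\preceq(j+1)\rho I,\qquad A^+\preceq M,\qquad \det M\le(1+1/j)^d\det A^+ .
\end{equation}
In the plain variant this follows from $A^+=M$ and $\|g\|^2\le\rho$. In the capped variant the first two claims hold by construction. For the third, $M\preceq j\rho I+gg^\top$ shows that at most one eigenvalue is lowered, and by a factor of at most $1+d/j\le(1+1/j)^d$.

\emph{The Newton step.} Since $f_t$ is quadratic,
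\[
f_t(w)-f_t(u)=g^\top(w-u)-\eta\big(x_t^\top(w-u)\big)^2\le g^\top(w-u)-\tfrac12\big(g^\top(w-u)\big)^2 .
\]
Since $A^+\preceq M$ and projecting onto $\Omega$ does not increase the $M$-distance to $u$,
\begin{align*}
\|w^+-u\|_{A^+}^2&\le\|w-u-M^{-1}g\|_M^2\\
&=\|w-u\|_A^2+\big(g^\top(w-u)\big)^2-2g^\top(w-u)+g^\top M^{-1}g .
\end{align*}
Moreover, $g^\top M^{-1}g=1-\det A/\det M\le\log(\det M/\det A)$. With \eqref{eq:cap}, these give
\begin{equation}\label{eq:newton}
f_t(w)-f_t(u)\le\frac12\|w-u\|_A^2-\frac12\|w^+-u\|_{A^+}^2+\frac12\log\frac{\det((j+1)A^+)}{\det(jA)} .
\end{equation}

\emph{The weights.} The map $r\mapsto e^{-\eta r^2}$ is concave on $[-Y,Y]$, so $\sum_{i\in S_t}p_t(i)e^{-f_t(w_t^i)}\le e^{-f_t(\hat\theta_t)}$. Hence, whether $s$ survives or expires,
\begin{equation}\label{eq:weights}
p_{t+1}(s)\le1\qquad\text{and}\qquad f_t(\hat\theta_t)-f_t(w)\le\log\frac{(t+1)\,p_{t+1}(s)}{t\,p_t(s)} .
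\end{equation}
Adding \eqref{eq:newton} and \eqref{eq:weights} gives the inequality of the lemma. The terms of \eqref{eq:potential} are nonnegative because $jA_t^s\preceq\rho N^2I$, $t\,p_t(s)\le N$ and $\ell_s\le N$. \qed

\subsection{The minimum potential: proof of Lemma~\ref{lem:regret}}

For a newborn expert and $u\in\Omega$, the first three terms of \eqref{eq:potential} add up to at most $\frac18+d\log N+\log N\le K$. Therefore
\begin{equation}\label{eq:birth}
\phi_t^t(u)\le K\log_2(2N/\ell_t)\le H .
\end{equation}
Cut $\{1,\dots,n\}$ into $\lceil n/L\rceil$ blocks of at most $L$ consecutive rounds. For a block $\{a,\dots,b\}$, put
\[
\Phi_t(u):=\min\{\phi_t^s(u):s\in S_t,\ s\ge a\},\qquad a\le t\le b+1 .
\]
We check the hypotheses of Lemma~\ref{lem:telescope}.
\begin{itemize}[itemsep=2pt]
\item The minimum includes $s=t$, so $0\le\Phi_t\le H$ on $\Omega$ by \eqref{eq:birth}.
\item Each $\sqrt{\phi_t^s(u)}$ is the Euclidean norm of $\big((A_t^s/2)^{1/2}(u-w_t^s),\,c\big)\in\R^{d+1}$, where $c$ does not depend on $u$. For $a\le s\le t\le b$ we have $A_t^s\preceq\rho LI$. So these functions, and their minimum $\sqrt{\Phi_t}$, are $\sqrt{\rho L/2}$-Lipschitz.
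\item Let $s$ attain $\Phi_t(u)$. By Lemma~\ref{lem:round}, inequality \eqref{eq:descent} follows once $\Phi_{t+1}(u)\le\phi_{t+1}^s(u)$. This is clear if $s\in S_{t+1}$. Otherwise $t+1=s+\ell_s$ is a multiple of $2\ell_s$, and \eqref{eq:birth} gives
\[
\Phi_{t+1}(u)\le\phi_{t+1}^{t+1}(u)\le K\log_2(N/\ell_s)\le\phi_{t+1}^s(u).
\]
\end{itemize}
Summing Lemma~\ref{lem:telescope} over the blocks, we get
\[
\sum_{t=1}^n\big(f_t(\hat\theta_t)-f_t(\theta_t)\big)\le H\lceil n/L\rceil+P\sqrt{2H\rho L}.
\]
If $P=0$, take $L=n$. Otherwise take $L=\lceil L_*\rceil$ with $L_*=(Hn^2/(\rho P^2))^{1/3}$. As $\rho P^2\le4\rho B^2n^2\le n^2$, we have $L_*\ge1$ and $L\le2L_*$. The bound is then at most $H+Hn/L_*+2P\sqrt{H\rho L_*}=H+3(H^2\rho\,nP^2)^{1/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\varepsilon_t:=\hat y_t-x_t^\top\theta_t$, so that $f_t(\hat\theta_t)-f_t(\theta_t)=\eta(\varepsilon_t^2-2\varepsilon_tZ_t)$. With probability at least $1-\delta/2$, every $|Z_t|$ is at most $\sigma\sqrt{2\log(4n/\delta)}$. Then \eqref{eq:bounded} holds, and Lemma~\ref{lem:regret} gives
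\[
\sum_t\varepsilon_t^2-2\sum_t\varepsilon_tZ_t\le2Y^2\big(H+3(H^2\rho\,nC_n^2)^{1/3}\big).
\]
Since $\varepsilon_t$ is determined before $Z_t$ is drawn, successive conditioning gives $\E\exp\sum_t\big(\frac{\varepsilon_tZ_t}{2\sigma^2}-\frac{\varepsilon_t^2}{8\sigma^2}\big)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
2\sum_t\varepsilon_tZ_t-\frac12\sum_t\varepsilon_t^2\le4\sigma^2\log\frac2\delta\le2Y^2 .
\]
Adding the two displays and substituting $\rho$ proves the first claim. The second follows because $\sum_t\varepsilon_t^2\le4nX^2B^2\le nY^2$ on every outcome. \qed

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:lower}(a)}

Take $x_t=X$. If $\theta_t$ is uniform on $\{-B,B\}$ and independent of the past, the expected error in round $t$ is at least $X^2B^2$. Draw one sign for the whole sequence to get the first claim, and a fresh sign in every round to get the second. \qed

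\subsection{Proof of Proposition~\ref{prop:lower}(b)}

In the example, old experts are too slow on the first coordinate and young experts are too noisy on the others.

\emph{The instance.} Let $d$ be a large power of two, and let $m$ be the largest power of two with $m^5\le d^{2-3\alpha}$. Put
\[
T=m^2d^2,\qquad n=2(m+1)T-1,\qquad h=\frac1{2\sqrt d},\qquad c_0=\frac\rho{2\gamma}\ge1,\qquad q=\frac1{8c_0}.
\]
Then $m$ grows as a positive power of $n$, while $1/q\lesssim1$. For $k=1,\dots,m$, the $T$ rounds starting at $2kT$ form a \emph{preparation}, and the next $d(d-1)$ rounds form a \emph{test}. In all other rounds $x_t=0$ and $y_t=0$. The first coordinate $\theta_t(1)$ equals $h$ during tests and $0$ otherwise. The other coordinates always equal $(1-q)h$. Thus \eqref{eq:model} holds with $C_n=2mh$ for the inputs below, and
\begin{equation}\label{eq:target}
d+d^\alpha n^{1/3}C_n^{2/3}\le d+d^\alpha(4m^5d)^{1/3}\le3d .
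\end{equation}
In a preparation, $x_t=e_1$ and $y_t=\pm1/2$ with equal probabilities. In a test, an index $i$ cycles through $2,\dots,d$, and a fair coin chooses one of two queries:
\begin{itemize}[itemsep=0pt,topsep=3pt]
\item $x_t=e_1$, with $y_t=h$;
\item $x_t=e_i$, with $y_t=0$ with probability $q$ and $y_t=h$ otherwise.
\end{itemize}
Given the coins, the noise variables are independent, centered and $\frac12$-sub-Gaussian. It suffices to bound $R_n$ from below on average over the coins.

\emph{The experts.} All their matrices are diagonal. Before projection, a queried coordinate $v$ of an expert is updated by
\[
r=v-y_t,\qquad c'=c+2\gamma r^2,\qquad v'=v-r/c',
\]
starting from $v=0$ and $c=c_0$; here $2\gamma c$ is the corresponding diagonal entry. As $c'\ge1$, each coordinate is a convex combination of $0$ and the outputs seen for it. The first coordinate therefore stays in $[-\frac12,\frac12]$ and the others stay in $[0,h]$, so the projection never acts.

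Fix a round $t$ of the $k$th test, with index $i$. Call an active expert \emph{young} if it was born during this test, and \emph{old} otherwise. Experts born strictly between $2kT$ and $2kT+T$ have expired, so every old expert has seen the whole $k$th preparation.

\emph{Old experts.} Consider the first coordinate of an old expert. Since $2\gamma r^2\le1$,
\[
c'v'^2=c'v^2-2rv+r^2/c'\le cv^2+(2yv-v^2)+r^2/c',
\]
where $y$ is the output used in the update. The conditional mean of $2yv-v^2$ is at most $h^2$ in a test and at most $0$ in a preparation. The terms $r^2/c'=(c'-c)/(2\gamma c')$ sum to at most $\log(n+1)/(2\gamma)$. Hence, in round $t$ and for large $d$,
\[
\E[cv^2]\le md^2h^2+\frac{\log(n+1)}{2\gamma}\le md .
\]
In each round of a preparation, $|r|\ge\frac12$ with conditional probability at least $\frac12$. By the Azuma--Hoeffding inequality, this happens at least $T/4$ times in the $k$th preparation, except with probability $e^{-T/8}$, and then $c\ge\gamma T/8$. Markov's inequality gives
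\[
\mathbb P(v>h/2)\le e^{-T/8}+\frac{32\,md}{\gamma Th^2}=e^{-T/8}+\frac{128}{\gamma m}.
\]
There are at most $1+\log_2n$ old experts. So for large $d$, with probability at least $1-q/2$, all of them have first coordinate at most $h/2$.

\emph{Young experts.} A young expert has first coordinate at most $h$. It has updated coordinate $i$ at most $d$ times, so for that coordinate $c\le c_0+dh^2\le2c_0$. With probability at least $q$, either coordinate $i$ has not yet been queried in this test or its latest output was $0$. In that case every young expert has $i$th coordinate at most $(1-\frac1{2c_0})h=(1-4q)h$.

\emph{Conclusion.} Both events hold with probability at least $q/2$. Suppose that they do. If the young experts carry at least half of the weight, then $\hat\theta_t(i)\le(1-2q)h=\theta_t(i)-qh$. Otherwise $\hat\theta_t(1)\le3h/4\le\theta_t(1)-qh$. The coin of round $t$ is independent of the past, so it selects the inaccurate coordinate with probability $\frac12$. Every test round thus has expected error at least $q^3h^2/4$, and
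\[
R_n\ge md(d-1)\,\frac{q^3h^2}4=\frac{q^3m(d-1)}{16}.
\]
As $d\to\infty$, this exceeds \eqref{eq:target} by more than any power of $\log n$. \qed

\end{document}
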